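# Many Causes Suffice: Causal Verification of Probabilistic Logic Programs without Faithfulness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether two probabilistic logic programs that induce the same strictly positive distribution can disagree about atoms with arbitrarily many causes. With negation they can. If one of the programs is non-recursive and free of negated causes, they cannot. There is then a constant such that, on every database where the distributions agree, both programs assign the same mechanism to every atom with more ground clauses than this constant. The result needs neither faithfulness nor triangle freeness nor any symmetry of the database, and it orients edges that no independence-based rule can orient. Under two further conditions, the threshold depends on the competing program only through its number of clauses. The proofs rest on a conservation law for arbitrary acyclic programs, which we derive from the theory of unit equations.

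**Keywords**

Probabilistic Logic Programming, Causal Structure Discovery, Faithfulness, Noisy-Or, Unit Equations

## 1. Introduction

Consider a database with $n$ individuals and the following program $\mathbf P$:

$$
\begin{array}{llll}
z(X):\tfrac12\\[2pt]
a:\tfrac34 & a:\tfrac12\leftarrow z(X)\\[2pt]
m:\tfrac34 & m:\tfrac12\leftarrow z(X) & m:\tfrac12\leftarrow a\\[2pt]
b:\tfrac12 & b:\tfrac12\leftarrow z(X) & b:\tfrac12\leftarrow m & b:\tfrac12\leftarrow\neg a
\end{array}
$$

Condition on an assignment that makes $s$ of the atoms $z(x)$ true, and put $t:=2^{-s-2}$. The outcomes $(a,\neg m,\neg b)$ and $(\neg a,\neg m,b)$ both have probability $t^2(1-t)$. The outcomes $(a,m,\neg b)$ and $(\neg a,m,b)$ both have probability $t(1-t)(1-t/2)$.

Hence, exchanging $a$ and $b$ in $\mathbf P$ gives a program $\tilde{\mathbf P}$ with the same distribution for every $n$. However, an intervention on $b$ affects $m$ according to $\tilde{\mathbf P}$ and not according to $\mathbf P$. So these two fixed programs disagree about an atom with arbitrarily many causes.

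This contrasts with the work of Rückschloß and Weitkämper [1]. Their infinite family of observationally equivalent programs is ambiguous only at atoms with at most one cause. They also show that *two* causes suffice to verify the edges into an atom, provided that both programs are faithful and triangle free. We ask whether *many* causes suffice without these assumptions. For non-recursive programs with strictly positive distributions, we show that negation is the only obstacle.

The closest later work is that of Wurm, Rückschloß and Weitkämper [2], who remove triangle freeness by combining Meek's rules [3] with prescribed symmetries. Like relational causal discovery [4, 5], their method assumes faithfulness and cannot separate Markov equivalent graphs with the same symmetries. Programs without negation are reconstructed from their distribution in [6], but the dependency graph must be given. The general ideas that a restricted functional form [7] or a short description [8] can reveal causal direction are well known. Our argument uses an arithmetic property of lifted programs: however large the database is, the conditional probability that an atom is false given its parents stays in one finitely generated multiplicative group.

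Section 2 fixes the semantics and recalls the result from number theory that we need. Section 3 states the conservation law, derives the verification theorems and shows their limits.

## 2. Preliminaries

We write $\pi$ for probabilities. For a set $S$ we abbreviate $S\cup\{G\}$ by $S+G$ and $S\setminus\{G\}$ by $S-G$.

### 2.1. Lifted Programs and their Mechanisms

We use the programs and the FCM-semantics of [1]. A **random clause** has the form
$$R:p\leftarrow R_1,\dots,R_k,L_1,\dots,L_j .$$
Its **effect** $R$ is a random atom, its **causes** $R_i$ are random literals, and $p\in(0,1]$. Its **condition** $L_1,\dots,L_j$ is evaluated in a finite external database $\mathcal E$, extended by the stratified internal part of the program.

A **ground clause** is a random clause together with an interpretation of its variables that satisfies the condition. Different interpretations count as different ground clauses. Every ground clause has its own independent error term, which **fires** with probability $p$. A ground random atom is true if and only if it is the effect of a ground clause that fires and whose causes hold.

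The **ground graph** has the set $V$ of ground random atoms as its nodes. It has an edge from the atom of each cause of a ground clause to its effect. All ground graphs are assumed to be acyclic. From now on, an atom is an element of $V$, and a **world** is the set $S\subseteq V$ of atoms that are true.

**Definition 1 (Mechanism).** The **mechanism** of an atom $G$ is the function
$$x_G(S):=\prod (1-p),$$
where the product runs over the ground clauses with effect $G$ whose causes hold in $S$. We call its values **failure probabilities**.

The value $x_G(S)$ depends only on $S\cap\operatorname{Pa}(G)$, where $\operatorname{Pa}(G)$ is the set of parents of $G$. The program induces a causal Bayesian network on its ground graph [1], with distribution
$$\pi(S)=\prod_{G\in S}\bigl(1-x_G(S)\bigr)\prod_{G\notin S}x_G(S). \tag{1}$$
An intervention fixes the values of some atoms and deletes their factors from (1) [9, §1.3].

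**Definition 2 (Negation-Free & Non-Recursive Programs).** A program is **negation-free** if all causes in its random clauses are positive literals. Its internal part may still use negation. It is **non-recursive** if the dependency graph of its random predicates is acyclic. The **depth** of an atom is the largest number of edges on a directed path of the ground graph that ends in it.

### 2.2. Unit Equations

A solution of a linear equation is **non-degenerate** if no non-empty subsum of the left-hand side vanishes. The following result is due to Evertse, Schlickewei and Schmidt [10, Theorem 1.1].

**Theorem 1 (Unit Equations).** *Let $a_1,\dots,a_m\in\mathbb C^*$ and let $\Lambda$ be a subgroup of $(\mathbb C^*)^m$ of finite rank $\rho$. Then $a_1u_1+\dots+a_mu_m=1$ has at most $\exp\bigl((6m)^{3m}(\rho+1)\bigr)$ non-degenerate solutions $(u_1,\dots,u_m)\in\Lambda$.*

We fix the absolute constant $\kappa:=9\cdot 42^{21}$.

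## 3. Verifying Atoms with Many Causes

All proofs are collected in the appendix. We study the following local version of the verification problem of [1].

**Problem 1.** *A learned program $\mathbf P$ and an unknown program $\tilde{\mathbf P}$ with the same random predicates induce the same distribution $\pi$ on an external database $\mathcal E$. On which atoms can we intervene and trust the prediction of $\mathbf P$?*

The programs may have different internal parts, and they need not agree on any other database.

**Assumption 1 (Positivity).** *Every world has positive probability under $\pi$.*

This assumption holds throughout. It says that all failure probabilities lie in $(0,1)$.

**Notation 1.** We write $x_G$ for the mechanisms of $\mathbf P$ and $y_G$ for those of $\tilde{\mathbf P}$. Unless stated otherwise, ground clauses, parents, descendants and depths refer to $\mathbf P$. Descendants are always proper. Further:

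- $r$ is the total number of random clauses in the two programs;
- $\varepsilon$ is the smallest probability of a random clause in either program;
- $\ell\ge1$ bounds the number of causes in a clause of $\mathbf P$, and $\delta:=\varepsilon^\ell$;
- $\Gamma$ is the subgroup of $\mathbb R_{>0}$ generated by the numbers $1-p$, where $p<1$ is the probability of a clause in either program.

None of $r,\varepsilon,\ell,\delta,\Gamma$ depends on $\mathcal E$. The group $\Gamma$ has rank at most $r$ and contains all failure probabilities of both programs.

**Definition 3 (Disputed Atom).** An atom $G$ is **disputed** if the functions $x_G$ and $y_G$ differ.

Deleting the factors of undisputed atoms from (1) has the same result for both programs. Therefore, *the two programs predict the same distribution after every intervention on a set of undisputed atoms.*

### 3.1. A Conservation Law

Modulo $\Gamma$, the false atoms disappear from (1), and only factors $1-v$ with $v\in\Gamma$ remain. We first show that short multiplicative relations among such factors are trivial, apart from finitely many exceptional values.

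For $F\subseteq(0,1)$, let $\mathbb Z[F]$ be the group of finite formal integer combinations of symbols $[v]$ with $v\in F$.

**Lemma 1.** *There is a set $F\subseteq(0,1)$ with $|F|\le e^{\kappa r}$, depending only on $\Gamma$, with the following property. If $v_1,\dots,v_4\in\Gamma\cap(0,1)$ and $\gamma\in\Gamma$ satisfy*
$$(1-v_1)(1-v_2)=\gamma\,(1-v_3)(1-v_4), \tag{2}$$
*then $[v_1]+[v_2]-[v_3]-[v_4]\in\mathbb Z[F]$.*

We fix this set $F$. A world with many true atoms gives a much longer relation than (2), and the bound of Theorem 1 grows with the length. However, acyclicity lets us reduce every such relation to relations with four factors. So one exceptional set serves all worlds and all databases.

**Theorem 2 (Conservation of Failure Probabilities).** *For every world $S$ and every $v\in(0,1)\setminus F$,*
$$\bigl|\{G\in S: x_G(S)=v\}\bigr|=\bigl|\{G\in S: y_G(S)=v\}\bigr| .$$

Theorem 2 allows negation and recursion in both programs. Outside $F$, a competing explanation can only redistribute the same failure probabilities among the true atoms. In the introduction, for instance, the true atoms $a$ and $m$ of the outcome $(a,m,\neg b)$ carry the values $t$ and $t/2$ under $\mathbf P$, and $t/2$ and $t$ under $\tilde{\mathbf P}$.

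### 3.2. Programs without Negation

We now restrict the learned program. The unknown program $\tilde{\mathbf P}$ remains arbitrary.

**Assumption 2.** *The program $\mathbf P$ is negation-free.*

Fix a topological order $\prec$ of the ground graph of $\tilde{\mathbf P}$.

**Definition 4 (Late Parents & Early Descendants).** A parent $A$ of $B$ is **late** if $B\prec A$. A descendant $D$ of $B$ is **early** if $D\prec B$.

These are exactly the two sources of disagreement.

**Lemma 2.** *Let $B$ be an atom.*

*i) If $B$ has a late parent, then $B$ is disputed.*

*ii) If $B$ has neither a late parent nor an early descendant, then $B$ is undisputed.*

*iii) If $B$ has an early descendant and no late parent, then $B$ is disputed. Moreover, there is a set $W\subseteq V$ such that $x_B(T)\in F$ whenever $W\cap\operatorname{Pa}(B)\subseteq T\subseteq\operatorname{Pa}(B)$. It satisfies $|W|\le\ell k$, where $k$ is the length of a directed path in the ground graph.*

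If $B$ has a late parent, Theorem 2 forces certain failure probabilities of $B$ to reappear at a disputed atom of smaller depth.

**Lemma 3.** *Suppose that $B$ has a late parent, and let $A$ be its $\prec$-last parent. Then $A$ is disputed. Further, let $S\subseteq\operatorname{Pa}(B)-A$ satisfy $x_B(S+A)\ne x_B(S)$. Then $x_B(S)\in F$, or $x_B(S)=x_C(S+A)$ for a disputed parent $C$ of $B$.*

The **weight** of a ground clause with probability $p$ is $-\log(1-p)$. We write $h(G):=-\log x_G(V)$ for the total weight of the ground clauses with effect $G$. Lemma 3 controls the clauses for $B$ that do not mention $A$, and the next lemma controls the others.

**Lemma 4.** *Let $A$ and $B$ be as in Lemma 3, and put $h_0:=-\log x_B(\operatorname{Pa}(B)-A)$. Then*
$$h(B)-h_0\le\frac2\delta\Bigl(h(A)+h_0+\log\frac{2}{\varepsilon\delta}\Bigr).$$

Induction on the depth now gives our main result.

**Theorem 3 (Many Causes Suffice).** *For every negation-free program $\mathbf P$ and every program $\tilde{\mathbf P}$ there is a constant $c$ with the following property. Let $\mathcal E$ be any external database on which they induce the same strictly positive distribution. Then every atom of depth $j$ that is the effect of more than $c^{\,j+1}$ ground clauses is undisputed.*

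*In particular, if $\mathbf P$ is non-recursive, there is a constant $d$, independent of $\mathcal E$, such that every atom with more than $d$ ground clauses or more than $d$ parents is undisputed.*

The constant $d$ depends on the probabilities of $\tilde{\mathbf P}$, which we do not know in Problem 1. Under two further conditions, it suffices to bound the number of its clauses. We say that $\mathbf P$ has **independent parameters** if the numbers $1-p_1,\dots,1-p_k$, one for each of its random clauses, are non-zero and multiplicatively independent. For rational probabilities, this can be read off from prime factorizations.

**Theorem 4 (Wrong Explanations Are Long).** *Let $\mathbf P$ be negation-free and non-recursive with independent parameters. Suppose that $B$ is the effect of $n$ ground clauses whose sets of causes are non-empty and pairwise disjoint. If $n\ge(\ell+1)e^{\kappa r}$, then $B$ is undisputed.*

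Hence, for fixed $\mathbf P$, a program that induces the same distribution and disputes $B$ needs $\Omega(\log n)$ random clauses. This holds whatever its probabilities, clause lengths and internal part are, even if they are tailored to $\mathcal E$.

The two theorems can verify whole programs through the following observation.

**Corollary 1.** *If every atom that has a parent is undisputed, then $\mathbf P$ and $\tilde{\mathbf P}$ agree on all interventions on $\mathcal E$. If in addition $\tilde{\mathbf P}$ is negation-free, the two groundings coincide after merging ground clauses with the same effect and causes.*

The second assertion is the reconstruction argument of [6], which we can now apply without knowing the graph in advance.

**Example 1.** We vary the trade model of [1] by letting trade also raise the living standard directly:
$$
\begin{array}{lll}
imp(Y,X):\tfrac12\\[2pt]
grows(X):\tfrac23 & grows(X):\tfrac45\leftarrow imp(Y,X)\\[2pt]
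live(X):\tfrac67 & live(X):\tfrac{10}{11}\leftarrow imp(Y,X) & live(X):\tfrac{12}{13}\leftarrow grows(X)
\end{array}
$$
This program is not triangle free, so [1] does not apply. On every database, reversing all edges $grows(x)\to live(x)$ preserves the adjacencies, the unshielded colliders and the predicate symmetries of [2]. Thus no rule based on these data can orient those edges.

However, the numbers $1-p$ are reciprocals of distinct primes, so the parameters are independent. On a database with $n$ countries, every atom with a parent has at least $n$ disjoint sets of causes. By Theorem 4 and Corollary 1, every program with the same distribution either agrees on all interventions or has $\Omega(\log n)$ clauses.

### 3.3. Limits of the Verification

The introduction shows that Theorem 3 fails with a single negated cause. Positivity cannot be dropped either.

**Example 2.** Take the clauses $z(X):\frac12$, $\;a:\frac12\leftarrow z(X)$ and $b:1\leftarrow a$. Since $a$ and $b$ always have the same value, exchanging them preserves the distribution. It changes the effect of an intervention on $a$, however many parents $a$ has.

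The threshold in Theorem 3 also has to depend on the numerical values of the probabilities.

**Example 3.** On a database with $n$ individuals, consider the negation-free, non-recursive program
$$a:\alpha\qquad z(X):\tfrac23\qquad z(X):\tfrac12\leftarrow a\qquad b:\tfrac67\qquad b:\tfrac35\leftarrow a,z(X).$$
For an assignment $\mathbf z$ that makes $s$ of the atoms $z(x)$ true, we find
$$\pi(a,\mathbf z,\neg b)=\frac{\alpha\,2^s}{7\cdot6^n},\qquad \pi(\neg a,\mathbf z,b)=\frac{6(1-\alpha)\,2^s}{7\cdot3^n}.$$
These agree for all $s$ if $1-\alpha=(6\cdot2^n+1)^{-1}$. Exchanging $a$ and $b$ then gives a program with five clauses and the same distribution. It disputes $b$, which has $n+1$ parents.

For $n\equiv1\pmod{12}$, the prime $13$ divides $6\cdot 2^n+1$, so the parameters are independent. Hence, disjointness cannot be dropped from Theorem 4.

**Remark 1.** Theorem 3 needs exact equality of the distributions. In Example 3, replace the first clause by $a:\frac56$ and $a:\frac12\leftarrow dom(X)$, where $dom$ holds for every individual. The program no longer depends on $n$, and $a$ is false with probability $(6\cdot2^n)^{-1}$. Exchanging $a$ and $b$ now changes the probability of each world by a factor of at most $1+2^{-n}$ in either direction, and it still changes the mechanism of $b$.

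## 4. Conclusion

Two acyclic programs with the same strictly positive distribution assign the same multiset of failure probabilities to the true atoms of every world, up to finitely many exceptional values. If one of them is negation-free and non-recursive, they can therefore disagree only about atoms with boundedly many causes. Each of negation, determinism and probabilities tuned to the database allows disagreement at atoms with arbitrarily many causes.

These are identifiability results, and they do not yet give a practical test. The constant $\kappa$ is enormous. Our proof does not compute the constant $c$, because Theorem 1 bounds the number of solutions and not their size. We leave open whether the dependence on the depth can be removed for recursive programs, and whether the logarithmic bound of Theorem 4 can be raised to a power of $n$.

## References

[1] K. Rückschloß, F. Weitkämper, Correct causal inference in probabilistic logic programming, in: 15th Workshop on Answer Set Programming and Other Computing Paradigms, CEUR Workshop Proceedings, 2022.

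[2] Z. Wurm, K. Rückschloß, F. Weitkämper, From probability to causality in probabilistic logic programming, 2026. arXiv:2608.07230.

[3] C. Meek, Causal inference and causal explanation with background knowledge, in: Proceedings of UAI, 1995, pp. 403–410.

[4] M. Maier, K. Marazopoulou, D. Arbour, D. Jensen, A sound and complete algorithm for learning causal models from relational data, in: Proceedings of UAI, 2013. arXiv:1309.6843.

[5] S. Lee, V. Honavar, A characterization of Markov equivalence classes of relational causal models under path semantics, in: Proceedings of UAI, 2016, pp. 387–396.

[6] K. Rückschloß, F. Weitkämper, "Would life be more interesting if I were in AI?" Answering counterfactuals based on probabilistic inductive logic programming, 2023. arXiv:2308.15883.

[7] J. Peters, D. Janzing, B. Schölkopf, Causal inference on discrete data using additive noise models, IEEE Transactions on Pattern Analysis and Machine Intelligence 33 (2011) 2436–2450.

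[8] D. Janzing, B. Schölkopf, Causal inference using the algorithmic Markov condition, IEEE Transactions on Information Theory 56 (2010) 5168–5194.

[9] J. Pearl, Causality, 2nd ed., Cambridge University Press, 2009.

[10] J.-H. Evertse, H. P. Schlickewei, W. M. Schmidt, Linear equations in variables which lie in a multiplicative group, Annals of Mathematics 155 (2002) 807–836.

[11] M. Laurent, Équations diophantiennes exponentielles, Inventiones Mathematicae 78 (1984) 299–327.

## Proof Appendix

*Proof of Lemma 1.* We first cover the solutions by finitely many cosets, following the standard argument that goes back to Laurent [11]. Expanding (2) gives
$$1-v_1-v_2+v_1v_2-\gamma+\gamma v_3+\gamma v_4-\gamma v_3v_4=0 .$$
Given a solution, partition these eight terms into minimal vanishing subsums, which we call blocks. The **pattern** of the solution consists of this partition and the ratios between the terms within each block.

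Consider a block with $k$ terms, where $2\le k\le8$. Dividing by the negative of its first term gives a non-degenerate solution in $\Gamma^{k-1}$ of an equation $\pm u_1\pm\dots\pm u_{k-1}=1$, whose signs depend only on the block. The rank of $\Gamma^{k-1}$ is at most $(k-1)r$. By Theorem 1, the ratios in the block can be chosen in at most $\exp(42^{21}kr)$ ways. Hence, at most $8^8\exp(8\cdot42^{21}r)$ patterns occur.

Fix a pattern that occurs. In logarithmic coordinates, the points $(v_1,\dots,v_4,\gamma)\in\mathbb R_{>0}^5$ with the prescribed ratios form an affine subspace $H$. All of them satisfy (2), since every block still sums to zero. For each coordinate $v_i$ that is constant on $H$, we put its value into $F$. Doing this for all patterns gives
$$|F|\le4\cdot8^8\exp(8\cdot42^{21}r)\le e^{\kappa r}.$$

Now take a solution and its subspace $H$. A real vector space is not a finite union of proper subspaces. So $H$ has a direction vector $(\alpha_1,\dots,\alpha_4,\eta)$ with $\alpha_i\neq0$ for every $v_i$ that is not constant on $H$. Put $f_i(t):=1-v_ie^{\alpha_it}$. Then
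$$f_1(t)f_2(t)=\gamma e^{\eta t}f_3(t)f_4(t) \tag{3}$$
for all real $t$, and hence for all complex $t$.

If $\alpha_i=0$, then $v_i\in F$ and $f_i$ has no zeros. Otherwise, the zeros of $f_i$ are simple and form a vertical progression $t_i+\mathrm i\rho_i\mathbb Z$. Here $t_i=-\log(v_i)/\alpha_i$ and $\rho_i=\tau/|\alpha_i|$, where $\tau=6.28\ldots$ is the length of the unit circle. Since $v_i<1$, we have $v_i=\exp(-\tau|t_i|/\rho_i)$. So the progression determines $v_i$.

The two sides of (3) have the same zeros with multiplicities. On a vertical line that contains zeros, the least positive imaginary part of a zero is the least step of a progression on that line. Thus the progression with this step occurs on both sides. Removing it and repeating, we see that both sides have the same progressions with multiplicities. Therefore, the terms with $\alpha_i\ne0$ cancel in $[v_1]+[v_2]-[v_3]-[v_4]$, and the remaining terms lie in $\mathbb Z[F]$. □

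*Proof of Theorem 2.* Put
$$\Phi(S):=\sum_{G\in S}[x_G(S)],\qquad \Psi(S):=\sum_{G\in S}[y_G(S)],\qquad\Delta(S):=\Phi(S)-\Psi(S).$$
Let $\varphi$ be the homomorphism into $\mathbb R_{>0}/\Gamma$ that sends $[v]$ to the class of $1-v$. By (1), it sends both $\Phi(S)$ and $\Psi(S)$ to the class of $\pi(S)$. So $\Delta(S)\in\ker\varphi$ for all $S$.

We show $\Delta(S)\in\mathbb Z[F]$ by induction on $|S|$, starting from $\Delta(\emptyset)=0$. Fix a topological order for each of the two ground graphs. Let $B$ be the last element of $S$ in the order for $\mathbf P$, and let $A$ be the last element in the order for $\tilde{\mathbf P}$. Then $B$ is not a parent of any atom of $S$ under $\mathbf P$, and $A$ is not a parent of any atom of $S$ under $\tilde{\mathbf P}$. Hence, for $T\subseteq S$,
$$\Phi(T)-\Phi(T-B)=[x_B(T)]\ \text{ if }B\in T,\qquad \Psi(T)-\Psi(T-A)=[y_A(T)]\ \text{ if }A\in T .$$

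**Case.** $A=B$.

Here $\Delta(S)-\Delta(S-B)=[x_B(S)]-[y_B(S)]$. This element lies in $\ker\varphi$, so Lemma 1 with $v_2=v_4$ places it in $\mathbb Z[F]$.

**Case.** $A\neq B$.

Here
$$
\begin{aligned}
&\Delta(S)-\Delta(S-A)-\Delta(S-B)+\Delta(S-A-B)\\
&\qquad=[x_B(S)]+[y_A(S-B)]-[x_B(S-A)]-[y_A(S)] .
\end{aligned}
$$
This element lies in $\ker\varphi$, so Lemma 1 places it in $\mathbb Z[F]$.

In both cases, the induction hypothesis yields $\Delta(S)\in\mathbb Z[F]$. □

The remaining proofs use two consequences of Assumptions 1 and 2. Since $x_G(V)>0$, every ground clause of $\mathbf P$ has probability less than one. Since $x_G(\emptyset)<1$, every atom is the effect of a ground clause without causes.

*Proof of Lemma 2.* If $A$ is a late parent of $B$, then $x_B(V)<x_B(V-A)$, whereas $y_B$ does not depend on $A$. This proves i).

From now on, assume that $B$ has no late parent. Then $U:=\{G:G\prec B\}$ contains $\operatorname{Pa}(B)$. By the Markov property for $\tilde{\mathbf P}$, the number $y_B(S)$ is the probability that $B$ is false given that the atoms in $U$ take their values in $S$. If $U$ contains no descendant of $B$, this probability equals $x_B(S)$ by the Markov property for $\mathbf P$. This proves ii).

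For iii), let $J\neq\emptyset$ be the set of early descendants of $B$. Let $N$ be the set of atoms other than $B$ that are not descendants of $B$. Thus $U=(U\cap N)\cup J$. Choose $D\in J$ with no proper ancestor in $J$, and choose a path $B=G_0\to\dots\to G_k=D$. For $1\le i\le k$, choose a ground clause $c_i$ with effect $G_i$ that has $G_{i-1}$ among its causes. Let $W$ be the set of all causes of $c_1,\dots,c_k$. Then $|W|\le\ell k$. Also $W\cap J=\emptyset$, because $W$ consists of proper ancestors of $D$.

Given $T$ as in the statement, put $S:=T\cup(W\cap U)$ and $x:=x_B(T)$. Then $S\subseteq U\cap N$ and $S\cap\operatorname{Pa}(B)=T$, so $x_B(S)=x$. We claim that $y_B(S)>x$.

Let $\nu$ range over the assignments to $N$ that agree with $S$ on $U\cap N$. Given any such $\nu$, the atom $B$ is false with probability $x$. Let $g_0(\nu)$ be the probability that all of $J$ is false given $\nu$ and $\neg B$. Define $g_1(\nu)$ likewise given $\nu$ and $B$.

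The error terms of the descendants of $B$ are independent of the atoms in $N+B$. Once these error terms and $\nu$ are fixed, every descendant is a monotone function of $B$. Hence, $g_1(\nu)\le g_0(\nu)$.

This inequality is strict for the assignment $\nu$ that makes all of $N\setminus U$ true. To see this, consider the following outcome of the error terms of the descendants, which has positive probability:

- for $G_1,\dots,G_k$, exactly the clauses $c_1,\dots,c_k$ fire;
- for the atoms in $J-D$, no clause fires;
- for all other descendants, all clauses fire, so these atoms are true.

If $B$ is false, then $G_1,\dots,G_k$ are false, and so is all of $J$. Suppose instead that $B$ is true. Every cause of $c_i$ lies in $W\cap N$, or is some $G_j$ with $j<i$, or is a descendant of the third kind. The atoms in $W\cap N$ are true under $\nu$. By induction on $i$, all $G_i$ are true, including $D\in J$. This proves strictness.

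Put $\bar g_i:=\sum_\nu\pi(\nu)g_i(\nu)$. Then $\bar g_1<\bar g_0$, and therefore
$$y_B(S)=\frac{x\,\bar g_0}{x\,\bar g_0+(1-x)\,\bar g_1}>x .$$
In particular, $B$ is disputed.

Finally, since $S\subseteq U\cap N$, the atom $B$ is not a parent of any atom of $S$ in either program. So $\Delta(S+B)-\Delta(S)=[x]-[y_B(S)]$. This element is non-zero and lies in $\mathbb Z[F]$ by Theorem 2. Hence, $x\in F$. □

*Proof of Lemma 3.* The atom $A$ has the early descendant $B$, so it is disputed by Lemma 2 i) or iii).

Assume that $v:=x_B(S)\notin F$. Since $A$ is the $\prec$-last element of $S+A+B$,
$$\Psi(S+A+B)-\Psi(S+B)=[y_A(S+B)] .$$
By Theorem 2, the coefficient of $[v]$ in $\Phi(S+A+B)-\Phi(S+B)$ is therefore non-negative. As $B$ is not a parent of any atom in $S+A$, this difference equals
$$[x_A(S+A)]+\sum_{C\in S}\bigl([x_C(S+A)]-[x_C(S)]\bigr)+[x_B(S+A)]-[v].$$
We have $x_B(S+A)\neq v$, so another term must compensate for $-[v]$. Either $v=x_A(S+A)$, and we take $C=A$, or some $C\in S$ satisfies $v=x_C(S+A)\ne x_C(S)$. In the second case, $A$ is a parent of $C$ and $C\prec A$. So $C$ is disputed by Lemma 2 i). □

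*Proof of Lemma 4.* Let $\mathcal C$ be the set of ground clauses with effect $B$ that have $A$ as a cause. Their total weight is $w:=h(B)-h_0>0$. Let the random variable $Z$ be the total weight of those clauses in $\mathcal C$ whose causes other than $A$ are true. Let $E$ be the event that $B$ is false and $Z\ge\delta w/2$.

The event $E$ depends only on atoms that precede $A$ in $\prec$. Whatever their values are, the causes of some ground clause of $\tilde{\mathbf P}$ with effect $A$ hold, because $y_A<1$. Hence, $\pi(A\wedge E)\ge\varepsilon\,\pi(E)$. On the other hand, given values of $\operatorname{Pa}(B)$ that make $A$ true, the atom $B$ is false with probability at most $e^{-Z}$. Together this gives
$$\varepsilon\,\pi(E)\le\pi(A\wedge E)\le e^{-\delta w/2}. \tag{4}$$

We now bound $\pi(E)$ from below using the error terms of $\mathbf P$. For every $C\in\operatorname{Pa}(B)-A$, select a ground clause without causes that has effect $C$. Let $Z'$ be the total weight of those clauses in $\mathcal C$ for which the selected clause of every cause other than $A$ fires. Then $Z'\le Z\le w$, and the expectation of $Z'$ is at least $\varepsilon^\ell w=\delta w$. It follows that $\pi(Z'\ge\delta w/2)\ge\delta/2$.

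Consider the following three events:

- $Z'\ge\delta w/2$;
- no ground clause with effect $A$ fires;
- no ground clause with effect $B$ outside $\mathcal C$ fires.

They involve disjoint sets of error terms, so they are independent. Together they imply $E$. Hence, $\pi(E)\ge\frac\delta2e^{-h(A)-h_0}$. Inserting this into (4) and taking logarithms proves the lemma. □

*Proof of Theorem 3.* Let $K$ be the maximum of $\log\frac2{\varepsilon\delta}$ and the numbers $-\log v$ for $v\in F$. It depends only on the two programs. We show by induction on $j$ that every disputed atom $B$ of depth at most $j$ satisfies
$$h(B)\le K\,(7/\delta)^{j}.$$

**Case.** *$B$ has no late parent.* This includes the case $j=0$.

By Lemma 2 ii), $B$ has an early descendant. Lemma 2 iii) with $T=\operatorname{Pa}(B)$ gives $x_B(V)\in F$, so $h(B)\le K$.

**Case.** *$B$ has a late parent.*

Let $A$ be its $\prec$-last parent, and put $M:=K(7/\delta)^{j-1}\ge K$. By induction, $h(C)\le M$ for every disputed parent $C$ of $B$, including $A$. Lemma 3 applies to $S=\operatorname{Pa}(B)-A$ and shows that $h_0\le K$ or that $h_0\le h(C)$ for a disputed parent $C$. Thus $h_0\le M$, and Lemma 4 gives
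$$h(B)\le M+\frac2\delta\cdot3M\le\frac{7M}\delta .$$

This completes the induction. Every ground clause has weight at least $\varepsilon$, so $B$ is the effect of at most $h(B)/\varepsilon$ ground clauses. The first assertion follows with $c:=\max\{K/\varepsilon,\,7/\delta\}$.

If $\mathbf P$ is non-recursive, the edges of a directed path are induced by distinct random clauses. So all depths are at most $r$. Since each ground clause contributes at most $\ell$ parents, we may take $d:=\ell c^{\,r+1}$. □

*Proof of Theorem 4.* Assume that $B$ is disputed. We claim that there are a set $W$ with $|W|\le\ell r$ and a set $T_0\subseteq W\cap\operatorname{Pa}(B)$ such that
$$x_B(T_0\cup T')\in F\qquad\text{for all }T'\subseteq\operatorname{Pa}(B)\setminus W. \tag{5}$$

**Case.** *$B$ has no late parent.*

By Lemma 2 ii), $B$ has an early descendant. Take $W$ from Lemma 2 iii) and put $T_0:=W\cap\operatorname{Pa}(B)$. The bound on $|W|$ holds because directed paths have at most $r$ edges.

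**Case.** *$B$ has a late parent.*

Let $A$ be its $\prec$-last parent. Let $W$ be the set of causes of a ground clause with effect $B$ that mentions $A$, and put $T_0:=W-A$. Every set $S=T_0\cup T'$ as in (5) lies in $\operatorname{Pa}(B)-A$ and satisfies $x_B(S+A)<x_B(S)$. So Lemma 3 applies.

Since $\mathbf P$ is non-recursive, a parent $C$ of $B$ has a different predicate from $B$. Hence, $x_B(S)$ and $x_C(S+A)$ are non-empty products of numbers $1-p_i$ taken from disjoint sets of random clauses. They differ because the parameters are independent. Lemma 3 therefore gives $x_B(S)\in F$.

This proves the claim. At least $n-\ell r\ge e^{\kappa r}$ of the $n$ disjoint sets of causes avoid $W$. Starting from $T_0$, add these sets one at a time. Each step satisfies the causes of a further ground clause and thus strictly decreases $x_B$. By (5), the set $F$ contains more than $e^{\kappa r}$ values, which contradicts Lemma 1. □

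*Proof of Corollary 1.* By Lemma 2 i), no atom has a late parent. So $\prec$ is also a topological order for $\mathbf P$, and no atom has an early descendant. By Lemma 2 ii), all atoms are undisputed, which proves the first assertion.

For a negation-free program, $-\log x_G(S)=\sum_{T\subseteq S}w_{G,T}$, where $w_{G,T}$ is the total weight of the ground clauses with effect $G$ and set of causes $T$. Möbius inversion recovers all $w_{G,T}$ from $x_G$. If both programs are negation-free, they therefore have the same merged clauses, with probabilities $1-e^{-w_{G,T}}$. □
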